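# One Group is Enough: A Short Proof of Collusion Deterrence against Blacklisting Servers in Multi-Server PIR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-server private information retrieval (PIR) is private only while the queried servers do not pool their queries. Gong, Henry, Psomas and Kate deter such collusion by rewarding a server that reports it and penalizing its accomplices. Their main theorem identifies the equilibria of the resulting infinitely repeated game.

We give a short proof of this theorem for its entire parameter range. We keep two conventions of the original analysis: servers retaliate only by blacklisting reporters, and they avoid weakly dominated moves. The statement is false if either convention is removed. The proof passes to a subgame in which only one group of servers can still collude, where the whole future becomes a bonus for silence in a single run. Under the same conventions, it also lowers the required reward.

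## 1. Introduction

In multi-server PIR [2], a user queries $k$ out of $\ell$ servers, and the queried servers can recover the user's secret by colluding. Gong, Henry, Psomas and Kate [7] make this unattractive to rational servers. A queried server normally earns a fee $\lambda_s$. The first colluder to report earns a reward $\lambda_r$, while its accomplices lose their fees and pay a penalty $\lambda_p$.

Repetition is the main obstacle, because a server may forgo the reward in order to keep its partners. The main result of [7], Theorem 2 there, says that a suitable reward overcomes this. Its proof takes one colluding profile and follows a server that reports at every opportunity. It bounds the probability that this server still finds partners at each later query, and sums the resulting series. It then appeals to a single-run theorem, proved by computing expected payoffs on game trees in four cases. The following situation suggests a shorter route.

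**The last remaining group.** Suppose that $k$ servers have nobody to collude with except each other, and that a report ends their partnership. Silence then preserves a future of some value $w$. If $w<\lambda_r$, whoever learns the secret reports. A server that contributes a false input can always keep $w$, whereas a server that contributes its true input gets at most $w$ and risks the penalty. So the secret stays hidden.

**From one group to all groups.** Every group is the last remaining one after some history, namely when all outsiders have been blacklisted. Subgame perfection requires the group's way of playing to be an equilibrium there too. Since blacklisting outsiders does not change how the group plays, it learns nothing after other histories either.

### 1.1. Contributions

First, we prove the single-run and repeated-game theorems of [7] by this argument (Section 3). The proof treats all $k\ge2$ and both models of deceit together, and it covers mixed and asymmetric play. It uses no game trees and sums no series.

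Second, the argument gives more against blacklisting servers. The factor $1-q$ in the original reward bound, of order $1/\ell$ for fixed $k$, can be replaced by $1/\binom{\ell-1}{k-1}$. Blacklists may be personal or shared by all servers. Moreover, the conclusion that nobody learns a secret does not need the convention on dominated moves.

**Scope.** Read as a claim about *all* subgame perfect equilibria, the theorem of [7] is false. We prove it under the two conventions on which the original argument rests. The restriction to blacklisting is announced informally before the theorem [7, Section 3.2]. Weakly dominated moves are discarded during the backward induction [7, Section 3.1]. The formal definitions below are ours, and Appendix A shows that neither convention can be dropped. We do not revisit the results of [7] on malicious servers or blind collusion.

## 2. Preliminaries and overview

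### 2.1. Definitions

There are $\ell\ge k\ge2$ servers $S_1,\dots,S_\ell$. A *group* is a set of $k$ servers. A secret is worth $V\ge0$, and $\lambda_s,\lambda_r\ge0$ and $\lambda_p>0$. We subtract the fee $\lambda_s$ from the payoff of each queried server, so an uneventful run pays $0$.

**Order of events.** The queried group plays the following game $\mathsf G$. Moves within a round are simultaneous, and earlier moves are observed.

1. Each member agrees to collude ($C$) or declines ($\bar C$). Unless all agree, the game ends.
2. Each member is amicable ($A$) or deceitful ($D$). If nobody deceives, all members become *informed*, that is, they learn the secret. If two or more deceive, nobody becomes informed. If exactly one deceives, then either the deceiver alone becomes informed (the "good case" of [7]) or nobody does (the "bad case"). Our results hold in both models.
3. Each informed member reports ($R$) or stays silent ($\bar R$). A report accuses the other $k-1$ members.

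As in the equilibrium analysis of [7], uninformed servers do not report. A separate fine handles false accusations there.

**Payoffs.** An informed server earns $V$. If there are reports, one reporter drawn uniformly wins $\lambda_r$, every other member pays $\lambda_p$, and every accused member loses $\lambda_s$. Thus a sole reporter gets $V+\lambda_r$. The penalty condition of [7] is

$$\lambda_s+\lambda_p>\tfrac1k(\lambda_r+\lambda_p)+V. \tag{P}$$

It says exactly that *if all $k$ members report, each has negative expected payoff*.

**Repeated game.** In $\mathsf{G_R}$, infinitely many independent, uniformly drawn groups play $\mathsf G$ in succession. As in the calculation in [7], a server discounts by $\delta\in[0,1)$ for each run in which it is queried. Put

$$\pi=\frac1{\binom{\ell-1}{k-1}},\qquad q=\frac{\binom{\ell-k}{k-1}}{\binom{\ell-1}{k-1}}=\frac{(\ell-k)\cdots(\ell-2k+2)}{(\ell-1)\cdots(\ell-k+1)}.$$

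When a member of a group $K$ is queried, it meets all the other members of $K$ with probability $\pi$ and none of them with probability $q$. Hence $\pi\le1-q$.

**Solution concept.** In a *subgame perfect equilibrium* (SPE), no server gains by changing its strategy after any history. At each decision node, the continuation payoffs of the profile define a simultaneous-move game. An action in that game is *weakly dominated* if the server's other action is never worse and sometimes better. We call an SPE *cautious* if it never gives such an action positive probability.

### 2.2. Threat model

All servers are rational, and they punish a reporter by refusing to collude with it again.

**Definition 1 (Blacklist profile).** Each group $K$ has a *plan* $\sigma_K$, which is any strategy profile of $\mathsf G$, possibly mixed or asymmetric. After each history, $K$ is either *open* or *closed*. An open group plays its plan. In a closed group, some member plays $\bar C$ with probability one, and all other moves are arbitrary. We require:

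- **(B1)** $K$ is closed if one of its members has ever reported another of its members.
- **(B2)** $K$ is open if none of its members has ever reported.

This includes personal blacklists, where only the victims shun a reporter, as in the proof in [7]. It also includes shared blacklists, where everybody does, as in the description preceding that proof. A *blacklist SPE* is an SPE that is a blacklist profile. The deviations it must withstand are unrestricted.

**Organization of contents.** Section 3 contains the complete proof. Section 4 gives two supplements that the proof does not use, and Section 5 discusses earlier work.

## 3. Collusion deterrence

### 3.1. Single-shot game

Let $\mathsf G(w)$ be $\mathsf G$ with a bonus $w_i$ paid to each member $S_i$ whenever the game ends without a report.

**Theorem 1.** *Assume (P) and $0\le w_i\le\lambda_r$ for all $i$. In $\mathsf G(w)$:*

*(a) In every cautious SPE, each member plays $\bar CD$ or $CD$, or a mixture of the two, in rounds one and two.*

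*(b) Any round-one moves, followed by $D$ and $R$, form a cautious SPE.*

*(c) If $w_i<\lambda_r$ for all $i$, then in every SPE, with probability one, nobody becomes informed.*

The case $w=0$ and $\lambda_r=0$ is Theorem 1 of [7], for cautious SPEs.

*Proof.* Consider an informed $S_i$. If nobody else reports, reporting gains $\lambda_r-w_i\ge0$. If somebody else reports, the fee and the bonus are lost anyway, and reporting gives a positive chance of receiving $\lambda_r$ instead of paying $\lambda_p$. So $R$ is always optimal, and in a cautious SPE all members report when all are informed.

Now fix the other members' moves in round two.

- *$D$ earns at least $w_i$.* Nobody else becomes informed, so $S_i$ can secure the bonus by silence.
- *$A$ earns at most $w_i$.* If another member deceives, $S_i$ is uninformed and gets $w_i$ or $-\lambda_s-\lambda_p$. If none does, all report, and $S_i$ gets a negative payoff by (P).

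The last case is strict, so $D$ weakly dominates $A$. This proves (a). When all play $D$, each $S_i$ gets $w_i$ whatever happens in round one, which gives (b).

In (c), $R$ is strictly dominant, so every informed server reports in every SPE. The comparison above still holds, and it is now strict whenever playing $A$ leaves somebody informed. A server therefore plays $A$ only if this informs somebody with probability zero. But nobody becomes informed unless some server plays $A$. ∎

### 3.2. Non-collusion outcome in repeated games

**Theorem 2.** *Assume (P) and $\lambda_r>\frac{\delta}{1-\delta}\pi V$. In $\mathsf{G_R}$:*

*(a) In every cautious blacklist SPE, after every history, each queried server plays $\bar CD$ or $CD$, or a mixture of the two, in rounds one and two.*

*(b) Every profile that always prescribes $D$ in round two and $R$ in round three is a cautious SPE.*

*(c) In every blacklist SPE, cautious or not, with probability one, nobody ever becomes informed.*

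Theorem 2 of [7] assumes (P) and $\frac{\delta}{1-\delta}(1-q)V<\lambda_r\le\lambda_p$. Since $\pi\le1-q$, all of its parameters are covered.

*Proof.* Fix a blacklist SPE and a group $K$.

**Isolate the group.** Take a history in which no member of $K$ has reported, while each server outside $K$ has reported every other server. To obtain one, let each outsider be queried with each other server in turn, with all playing $CA$ and only that outsider reporting. If $\ell=k$, take the empty history.

From here on, every group other than $K$ is closed by (B1). By (B2), $K$ plays $\sigma_K$ until its first report, after which it too is closed. So at a run of $K$, the future of a member $S_i$ is worth $0$ if there is a report, and a fixed amount $w_i$ otherwise. Hence $\sigma_K$ is an SPE of $\mathsf G(w)$.

**Bound the bonus.** We have $w_i\ge0$, because $S_i$ can decline forever. At its next query, $S_i$ earns $V$ with probability at most $\pi$. In addition, it can win the reward or keep the future $w_i$, but not both. Thus

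$$w_i\le\delta\bigl(\pi V+\max\{\lambda_r,w_i\}\bigr). \tag{1}$$

If $w_i\ge\lambda_r$, then (1) gives $w_i\le\frac{\delta}{1-\delta}\pi V<\lambda_r$, a contradiction. So $w_i<\lambda_r$ for all members, and $\sigma_K$ informs nobody by Theorem 1(c).

**Return to the full game.** Since $K$ was arbitrary, no group, open or closed, informs anybody. This is (c). It also shows that after any history, all later runs pay $0$. Each run is therefore just $\mathsf G(0)$, and Theorem 1(a) gives (a).

For a profile as in (b), later runs pay $0$, and they pay at most $0$ to a deviator, who faces $k-1$ deceivers. Only the current run matters, so Theorem 1(b) applies. ∎

**Where $q$ comes from.** The profile examined in [7] is $CA\bar R$ with personal blacklists. Against it, a single report gains $\lambda_r$ and costs $V$ with probability $1-q$ at each later query. The original bound $\frac{\delta}{1-\delta}(1-q)V$ is exactly this cost. Our bound agrees with it for $k=2$. The improvement for larger $k$ comes from applying subgame perfection far from the path of play.

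**Other horizons and clocks.** If the number of runs is finite and known, apply Theorem 1 with $w=0$ from the last run backward. Under (P), this gives conclusion (a) for all cautious SPEs, which is Corollary 1 of [7]. If servers discount at every run, queried or not, the proof of Theorem 2 applies with $1/\binom{\ell}{k}\le\pi$ in place of $\pi$.

## 4. Smaller rewards and longer memories

### 4.1. Smaller rewards

The reward bound is sharp for Theorem 2(c).

**Proposition 1.** *If $\lambda_r\le\frac{\delta}{1-\delta}\pi V$, there is a blacklist SPE, not necessarily cautious, in which every queried server learns the secret.*

*Proof.* Let a group be open exactly when none of its members has ever reported. Open groups play $CA$ and never report. In closed groups, all members play $\bar C$.

From the start of any run, a single deviator can obtain nothing from closed groups. It gets at most $V$ per open run until it reports, and conforming gives exactly that. A report in an open group gains $\lambda_r$ once and forfeits a future worth at least $\frac{\delta}{1-\delta}\pi V$. So no such deviation pays.

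It remains to specify the unreached rounds two and three of closed groups. The values of all later runs are already fixed, so these rounds form finite games. Choose any SPE of each. ∎

### 4.2. Longer memories

A group might also adapt to its own past, for instance by punishing deceit. Its *record* $h$ lists the moves made in the earlier runs of that same group.

**Proposition 2.** *If in addition $\lambda_r\le\lambda_p$, Theorem 2 remains true when each plan $\sigma_K(h)$ depends arbitrarily on the record of $K$.*

*Proof.* A record containing a report closes $K$, so consider report-free records $h$. Place the isolating history before $h$. It contains no run of $K$, so the plan is unchanged. Let $w_i(h)\ge0$ be the value of the future of $S_i$ at that point, and let $W=\sup_{i,h}w_i(h)$, which is finite. The argument for (1) gives $W\le\delta(\pi V+\max\{\lambda_r,W\})$. Hence $W<\lambda_r$, and every informed server reports.

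The total payoff of $K$ in one run is then at most $0$. It is $0$ if nobody is informed, and negative by (P) if all are. If only a deceiver is informed, it is $V+\lambda_r-(k-1)(\lambda_s+\lambda_p)$. This is negative because (P) and $\lambda_r\le\lambda_p$ give $\lambda_s+\lambda_p>V+2\lambda_r/k$.

Let $M=\sup_h\sum_{S_i\in K}w_i(h)\ge0$. Each member meets $K$ at its next query with the same probability $\pi$, so

$$M\le\delta\bigl((1-\pi)M+\pi(0+M)\bigr)=\delta M.$$

Thus every $w_i(h)$ is $0$. By Theorem 1(c), $\sigma_K(h)$ informs nobody, and the proof ends as for Theorem 2. ∎

## 5. Related work

**Deter collusion by rewarding reports.** The mechanism, the games and the theorems reproved here are due to Gong et al. [7]. Our Theorem 1 follows their backward induction, with a comparison against the bonus replacing the expected-payoff calculations. We know of no other proof of their repeated-game theorem. Earlier, Dong et al. [3] rewarded betrayal to protect the correctness of outsourced computation.

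Later work treats evidence of collusion in secret sharing [4], deterrence in verifiable secret sharing [8], and colluders who can penalize whistleblowers by contract [10]. Gong [6] compares [7], [8] and [10]. Lin et al. [11] determine deterrence thresholds in a repeated game where a coalition acts as one player. Here, by contrast, the members decide separately whether to betray one another.

**Sustain cooperation by ostracism.** Kandori [9] contrasts personal and community enforcement under random matching. The closest idea to our isolation step is due to Ali and Miller [1]. They show that, with strategic communication, permanent ostracism supports no more cooperation than two partners could sustain alone. The principle that permanent exclusion reduces a community to a single relationship is theirs. Their model is different, and we use none of their results. The second example in Appendix A is a standard trigger construction in the manner of Friedman [5].

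## 6. Concluding remarks and future directions

Against blacklisting servers, and under (P), a reward only has to outbid the future of a single group. Isolating that group reduces the repeated game to one run with a bonus.

**Future directions.** Servers that stop colluding with innocent partners after a report are outside this model, and they can defeat the reward bound of [7]. It would be useful to determine the exact reward needed against all strategies, and against blacklists that expire.

## Appendix A. Necessity of the two conventions

**Without caution.** If $\lambda_r=0$, then playing $CA$ and never reporting is an SPE of $\mathsf G$. Everybody gets $V$, and no deviation yields more.

In $\mathsf{G_R}$ with $k\ge3$ and any reward, let all servers always decline in round one and report whenever informed. In round two, let two fixed members of each group play $D$ and the rest play $A$. No deviation in rounds one or two makes the deviator informed, and reporting is optimal. This is therefore a blacklist SPE in which some servers play $A$.

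**Without the blacklist restriction.** Take

$$k=2,\quad \ell=101,\quad \delta=\tfrac12,\quad V=100,\quad \lambda_r=\tfrac32,\quad \lambda_s=2,\quad \lambda_p=200.$$

The hypotheses of [7] hold, since $\frac{\delta}{1-\delta}(1-q)V=1<\lambda_r\le\lambda_p$ and (P) reads $202>200.75$.

Let all servers play $CA$ and stay silent until the first report by anybody. In all later runs, let them play $\bar C$, $D$ and $R$. The second phase is a cautious SPE by Theorem 2(b).

In the first phase, a sole report gains $3/2$ and destroys a future worth $100$. If servers instead discount at every run, that future is worth $200/101$, which still exceeds $3/2$. So silence is strictly better when nobody else reports. Also, $D$ never earns more than $A$, and $\bar C$ never earns more than $C$. The profile is thus a cautious SPE in which every secret is learned. It violates (B2), because a report also ends collusion among servers that have never reported.
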